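# Counting the Capacity Schedules of an Integer Expansion and Production Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Barchi's algorithms for capacity expansion and production planning search an ordered list of integer capacity schedules. This paper asks whether the length of that list, and the entry at a given position, can be found without generating it. The horizon $N$ is part of the input, the data are written in binary, and the overcapacity at the horizon is prescribed.

For non-decreasing demand and any block size, the expansion schedules are counted exactly in $O(N^7)$ arithmetic operations on numbers of polynomial length. The schedule at any position is also found in polynomial time. For general demand the count is #P-complete, but it has a deterministic fully polynomial approximation scheme. The count is again #P-complete in the apparent mirror image of the first case, where demand is non-increasing and capacity is only scrapped after the first period. Both hardness results use Turing reductions.

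It follows that, for a partition listed as $N$ binary integers, the partitions with at most $N$ parts which it dominates can be counted in polynomial time, while counting those which dominate it is #P-complete.

# Chapter I

## I.1 Introduction

Barchi (Barchi 72; see also Barchi et al. 75) solves the combined capacity expansion and production-inventory problem by enumerating capacity schedules in lexicographic order. Three features of that work suggest a common question.

First, it fits polynomial and exponential curves to the running times and finds that the horizon alone does not explain them. Second, it stresses that the enumeration can be stopped and restarted anywhere, although a user who stops it is not told how much remains. Third, it treats rising and falling demand as parallel special cases.

The question is whether the size of the search space, and a position within it, can be computed in advance. The answer is yes for rising demand. For falling demand, finding the size is as hard as computing a permanent.

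## I.2 Problem Description

A firm must meet demands $d_1,\dots,d_N$, where $N\ge2$, without backordering. It begins with inventory $v_0$ and with $w_0$ blocks of capacity. Each block can make $k\ge1$ units per period. All data are non-negative integers.

If $w_i$ blocks are added in period $i$, the capacity is $W_i=w_0+\dots+w_i$. Put
$$Y_i=W_1+\dots+W_i,\qquad D_i=d_1+\dots+d_i .$$
The *overcapacity* is $y_i=v_0+kY_i-D_i$. A schedule is feasible when every $y_i\ge0$.

Barchi enumerates on $y$. For non-decreasing demand and $k=1$, his algorithm searches the schedules with $y_N=0$ (Barchi 72, section II.6). Its cost tests may stop it early, so the number of these schedules is the length of a complete search.

For non-increasing demand, under his cost assumptions, he restricts attention to schedules which match demand in the first period, only scrap capacity afterwards, and have $y_N=0$ (Barchi 72, Lemmas 2.14 and 2.15).

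## I.3 Problem Formulation

The two counting problems are as follows.

**C1:** Given $d,k,v_0,w_0$ and a value $y_N\ge0$, count the integer vectors $(w_1,\dots,w_N)\ge0$ which are feasible and have this final overcapacity.

**C2:** Given $d_1\ge\dots\ge d_N\ge0$, count the integer vectors with
$$d_1=W_1\ge W_2\ge\dots\ge W_N\ge0,\qquad Y_i\ge D_i\ \ (i<N),\qquad Y_N=D_N .$$

Throughout, $n=N-1$, and $[\,\cdot\,]$ is 1 if the enclosed statement is true and 0 otherwise. The second differences of a sequence $Y_0,\dots,Y_N$ are
$$u_i=Y_{i-1}-2Y_i+Y_{i+1},\qquad i=1,\dots,n .$$
A sequence is *convex* if its second differences are non-negative. For a rational sequence $b$ with integer end values, let
$$S(b)=\{Y\in\mathbb Z^{N+1}:\ Y_0=b_0,\ Y_N=b_N,\ u_i\ge0\text{ and }Y_i\ge b_i\text{ for }1\le i\le n\}.$$

**Lemma 1.1** Let $T=(D_N-v_0+y_N)/k$. Problem C1 has no schedules unless $T$ is an integer and $T\ge Nw_0$. In that case its schedules correspond one-to-one to the members of $S(b)$, where
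$$b_0=0,\qquad b_N=T,\qquad b_i=\max\{iw_0,\ (D_i-v_0)/k\}\quad(1\le i\le n).$$
If demand is non-decreasing, then $b$ is convex.

**Proof:** Prescribing $y_N$ means $Y_N=T$. Since $w_{i+1}=u_i$, the condition $w\ge0$ says that $Y$ is convex and $Y_1\ge w_0$. For a convex sequence with $Y_0=0$, the last inequality is equivalent to $Y_i\ge iw_0$ for all $i$. The condition $y_i\ge0$ is $Y_i\ge(D_i-v_0)/k$.

If demand is non-decreasing, the displayed maximum, taken for $0\le i\le N$, is a maximum of convex sequences. It equals 0 at $i=0$ and is at most $T$ at $i=N$. Raising its last term to $T$ preserves convexity. QED

A partition $\lambda$ *dominates* a partition $\nu$ of the same integer if $\lambda_1+\dots+\lambda_i\ge\nu_1+\dots+\nu_i$ for all $i$. Take $k=1$, $v_0=w_0=y_N=0$ and $d_i=\lambda_{N+1-i}$. The capacity vectors of C1, read backwards, are then exactly the partitions with at most $N$ parts dominated by $\lambda$. These are also the dominant weights of the irreducible representation of $GL_N$ with highest weight $\lambda$.

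## I.4 Related Literature

Two standard methods apply to C1 and C2. Dynamic programming on the pairs $(Y_{i-1},Y_i)$ is polynomial in the values of the data, but not in their length. The algorithm of Barvinok (Barvinok 94) is polynomial in their length when $N$ is fixed. No earlier method polynomial in both $N$ and the length of the data, and no earlier hardness result for these counts, is known to the author.

The closest work concerns partitions and weights. Dahl and Zhang (Dahl-Zhang 13) give an algorithm for counting all integer vectors majorized by a given one, with no ordering imposed. Burrull, Gui and Hu (Burrull et al. 23) show that the polytope of dominant weights is a combinatorial cube for a strongly dominant highest weight. Castillo et al. (Castillo et al. 25) express sizes of Bruhat intervals through its lattice points and derive quasi-polynomial formulas.

For $d_i=i-1$ the partitions above are the score sequences of tournaments. Their number satisfies a recurrence (Claesson et al. 22) and grows like $0.392\ldots\times4^NN^{-5/2}$ (Kolesnik 22).

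On the side of hardness, the multiplicity of a single dominant weight is #P-complete (Narayanan 05). Feasibility is NP-hard for general path-like integer programs with small coefficients (Briański et al. 25). The latter reduction designs its own constraint matrix, whereas here only the demands can be chosen.

Several tools used below are borrowed. Lemma 2.1 is a type A form of the alternating identity for Arthur's truncation function (Arthur 81), which derives from Langlands' combinatorial lemma. Laumon and Rapoport (Laumon-Rapoport 96) sum cones of this kind as geometric series. Recovering a count from a Laurent expansion follows Barvinok. The step added here is a recursion on residues which sums all $2^{N-1}$ cones in polynomial time.

Extracting a knapsack count from volumes goes back to Dyer and Frieze (Dyer-Frieze 88), and Lemma 3.3 is an elementary case of wall crossing (see Boysal-Vergne 09). What is added is a realization of the required walls using second differences alone. The approximation scheme combines scaling and dynamic programming, as in Dyer (Dyer 03), with a comparison of lattice points and volume, as in Kannan and Vempala (Kannan-Vempala 97).

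## I.5 Plan of the Work

Chapter II gives the exact algorithm for non-decreasing demand and applies it to restarting. Chapter III proves both hardness results with one construction. Chapter IV gives the approximation scheme and the conclusions.

# Chapter II

## II.1 Introduction

In this chapter $b$ is convex. The set $S(b)$ has two inequalities in each period. It will be written as a signed sum of sets having only one. Each of these breaks into stretches which interact only through congruences with moduli at most $N$.

## II.2 Transformation of C1

**Lemma 2.1** For every integer sequence with $Y_0=b_0$ and $Y_N=b_N$,
$$[Y\in S(b)]=\prod_{i=1}^{n}\big([u_i\ge0]-[Y_i<b_i]\big).\tag{2.1}$$

**Proof:** If $Y\ge b$, both sides are the indicator that $Y$ is convex. Otherwise $Y-b$ has a negative minimum at some interior index $i$. Its second difference there is non-negative. Since $b$ is convex, $u_i\ge0$. The $i$th factor is then $1-1=0$. QED

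**Lemma 2.2** Given integers $z,z'$ and $u_{i+1},\dots,u_{i+\ell-1}$, the unique sequence with these second differences and with $Y_i=z$, $Y_{i+\ell}=z'$ is
$$Y_{i+h}=z+\frac h\ell(z'-z)-\frac1\ell\sum_{p=1}^{\ell-1}\min(h,p)\big(\ell-\max(h,p)\big)u_{i+p}.\tag{2.2}$$
It is integer if and only if $\sum_p p\,u_{i+p}\equiv z-z'\pmod\ell$. Furthermore
$$\sum_{h=1}^{\ell}(Y_{i+h-1}+Y_{i+h})=\ell(z+z')-\sum_{p=1}^{\ell-1}p(\ell-p)u_{i+p}.$$

**Proof:** As a function of $h$, the expression $\min(h,p)(\ell-\max(h,p))/\ell$ is a tent. It vanishes at $0$ and $\ell$, has second difference $-1$ at $p$ and 0 elsewhere, and has area $p(\ell-p)/2$. This gives both formulas, which also hold for real data. Since $z$ and the second differences are integers, the whole sequence is integer exactly when $Y_{i+1}$ is. Putting $h=1$ in (2.2) gives the congruence. QED

For $0<q<1$ define
$$A(Y)=\sum_{i=1}^N(Y_{i-1}+Y_i),\qquad G(q)=\sum_{Y\in S(b)}q^{-A(Y)}.$$
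This is a finite sum, and $G(1)=|S(b)|$. For a residue $a$ modulo $\ell$, put
$$F_\ell(a)=\sum_{\substack{u\in\mathbb Z_{\ge0}^{\ell-1}\\ \sum_p pu_p\equiv a\ (\mathrm{mod}\ \ell)}}q^{\sum_p p(\ell-p)u_p},\qquad F_1=1 .$$

**Lemma 2.3**
$$G(q)=\sum_{0=i_0<\dots<i_r=N}(-1)^{r-1}\sum_{z}\ \prod_{j=1}^r q^{-\ell_j(z_{j-1}+z_j)}F_{\ell_j}(z_{j-1}-z_j).\tag{2.3}$$
Here $\ell_j=i_j-i_{j-1}$, $z_0=b_0$ and $z_r=b_N$. Each other $z_j$ runs over the integers less than $b_{i_j}$.

**Proof:** Expand (2.1). A term chooses the indices $i_1,\dots,i_{r-1}$, called *cuts*, at which $Y_i<b_i$ is imposed. At the other indices it imposes $u_i\ge0$. Describe $Y$ by its values $z_j$ at the cuts and its second differences elsewhere, and apply Lemma 2.2 to each stretch between cuts. This gives the inner sum.

Each inner sum converges absolutely, since its terms decrease geometrically as any $z_j$ decreases or any $u_p$ increases. The finitely many sums may therefore be added. QED

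**Example:** Let $d=(0,1,2)$, so that $b=(0,0,1,3)$. With $x=q^2$, the four choices of cuts give
$$q^9G=\frac{1+x^2+x^4}{(1-x^3)^2}-\frac{2(x^3+x^5)}{(1-x)(1-x^3)}+\frac{x^4}{(1-x)^2}=1+x^2 .$$
The two schedules have capacities $(1,1,1)$ and $(0,1,2)$.

## II.3 Algorithm for Monotone Non-Decreasing Demand

Write $E(\alpha,\beta)=q^\alpha/(1-q^\beta)$. The algorithm uses tables $H(i,j,a)$ and $J(i,j,a)$, where $0\le i<j\le N$ and $a$ is read modulo $j-i$.

**Step 1** For each $\ell\le N$, start from $F^{(0)}(a)=[a\equiv0 \bmod \ell]$. For $p=1,\dots,\ell-1$ compute
$$F^{(p)}(a)=\sum_{u=0}^{\ell-1}F^{(p-1)}(a-pu)\,E\big(p(\ell-p)u,\ p(\ell-p)\ell\big).$$
Set $F_\ell=F^{(\ell-1)}$.

**Step 2** For $i=0,\dots,N-1$ in turn, perform Steps 2a and 2b for all $j>i$ and all $a$.

**Step 2a** If $i=0$, set $H(0,j,a)=[a\equiv b_0 \bmod j]\,q^{-jb_0}$. Otherwise set
$$H(i,j,a)=-\sum_{h=0}^{i-1}\sum_z J(h,i,z)\,E\big(-(j-h)z,\ (j-h)(i-h)(j-i)\big).$$
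Here $z$ runs over the integers with
$$\lceil b_i\rceil-(i-h)(j-i)\le z<\lceil b_i\rceil,\qquad z\equiv a\pmod{j-i}.$$

**Step 2b** Set
$$J(i,j,a)=\sum_{a'\bmod (j-i)}H(i,j,a')\,F_{j-i}(a'-a).$$

**Step 3** Set
$$G=\sum_{i=0}^{N-1}J(i,N,b_N)\,q^{-(N-i)b_N}.$$

**Theorem 2.1** For convex $b$, the number $|S(b)|$ can be computed in $O(N^7)$ arithmetic operations, including integer division, on numbers of polynomial length. Hence C1 with non-decreasing demand is solvable in polynomial time for all $k,v_0,w_0,y_N$.

**Proof:** Step 1 sums each variable in the definition of $F_\ell$ over its residue classes modulo $\ell$.

Next consider three consecutive indices $h<i<j$ of a chain in (2.3), and let $z$ be the value at $i$. It appears in the factor $q^{-(j-h)z}$. Otherwise it appears only through its residues modulo $i-h$ and $j-i$. Lowering $z$ by $(i-h)(j-i)$ preserves both residues and multiplies the term by $q^{(j-h)(i-h)(j-i)}$. The sum over all $z<b_i$ is therefore the finite sum of geometric series in Step 2a, and the minus sign accounts for the cut.

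By induction on $i$, the entry $J(i,j,a)$ is the total signed contribution of all initial chains ending with the stretch from $i$ to $j$. In this total the value at $j$ has residue $a$, and its power of $q$ is omitted. Step 3 supplies that power at $j=N$ and so gives (2.3).

To evaluate at $q=1$, put $q=e^{-t}$. When the recursion is fully expanded, each term has exactly $n$ factors $E$, one for each interior index. Replace every $E$ by
$$tE(\alpha,\beta)=\frac{e^{-\alpha t}}{\beta}\cdot\frac{\beta t}{1-e^{-\beta t}},$$
which is analytic at $t=0$. The recursion now produces $t^nG(e^{-t})$, whose coefficient of $t^n$ is $|S(b)|$. All series may thus be truncated after degree $n$.

Steps 1 and 2b use $O(N^4)$ series operations, and Step 2a uses $O(N^5)$. Each takes $O(N^2)$ arithmetic operations.

It remains to bound the lengths. Every exponent $\alpha$ is an integer of polynomial length, and $1\le\beta\le N^3$. The denominators of the Bernoulli numbers of index at most $n$ divide $N!$. Hence the retained coefficients of each $tE$, and of each power of $q$, have polynomial length and the common denominator $(N^3)!\,(N!)^2$. Every intermediate series is a signed sum of $N^{O(N)}$ products of at most $N+1$ such series. Its coefficients therefore have polynomial length. The last assertion follows from Lemma 1.1. QED

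**Corollary 2.1.1** Given $\lambda_1\ge\dots\ge\lambda_N\ge0$ in binary, the partitions with at most $N$ parts dominated by $\lambda$ can be counted in polynomial time. Equivalently, so can the distinct dominant weights of the irreducible $GL_N$ representation with highest weight $\lambda$.

## II.4 Restarting at a Prescribed Position

**Theorem 2.2** Let demand be non-decreasing, and order the schedules of C1 lexicographically by $y$. The position of a given schedule, and the schedule at a given position, can each be computed in polynomial time.

**Proof:** The order on $y$ is the same as the order on $Y$. Fix $j\le n$ and values $Y_0,\dots,Y_{j-1}$ which begin some schedule. It is enough to count, for any integer $c$, the completions with $Y_j\ge c$.

Put
$$\sigma=\max\{c-Y_{j-1},\ Y_{j-1}-Y_{j-2}\},$$
omitting the second entry if $j=1$. The completions are the convex integer sequences on $j-1,\dots,N$ which have the prescribed ends, lie on or above $b$, and have first slope at least $\sigma$.

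There are none if $Y_{j-1}+(N-j+1)\sigma>b_N$. Otherwise they form $S(b')$ on this shorter horizon, where
$$b'_i=\max\{b_i,\ Y_{j-1}+(i-j+1)\sigma\},\qquad j-1\le i\le N .$$
This sequence is convex and has end values $Y_{j-1}$ and $b_N$, so Theorem 2.1 applies.

The number of schedules after a given $Y$ is the sum over $j$ of these counts with $c=Y_j+1$. Conversely, the schedule at a given position is found one coordinate at a time, by binary search on $c$ between $0$ and $T+1$. QED

A stopped search can thus be told exactly how many schedules remain. The list can also be divided in advance into runs whose lengths differ by at most one. Drawing a uniform position gives an exactly uniform schedule.

# Chapter III

This chapter proves that C1 with general demand and C2 are both hard. A family of polytopes is constructed, depending on a parameter $t$. At $t=0$ it has one degenerate vertex for each perfect matching of a given graph. Each such vertex adds the same amount to the jump in the $n$th derivative of the volume.

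## III.1 Formulation of the Polytopes

Counting the perfect matchings of a bipartite graph is #P-complete (Valiant 79). Let the graph have vertices $1,\dots,2r$ and $m\ge r$ edges, and let $X$ be its number of perfect matchings. For an edge $e=\{i,j\}$ put
$$a_e=(m+1)^i+(m+1)^j,\qquad\text{and let}\qquad\tau=\sum_{i=1}^{2r}(m+1)^i .$$
Sums of distinct $a_e$ have no carries in base $m+1$. So an edge set $I$ has $\sum_{e\in I}a_e=\tau$ exactly when it is a perfect matching, and then $|I|=r$.

Number the edges $1,\dots,m$, and put
$$M=4m+2,\qquad N=3M+3,\qquad n=N-1 .$$
The variables are real $Y_1,\dots,Y_n$, with $Y_0=Y_N=0$. For $\delta\in\mathbb R^M$, define $\beta$ by
$$\beta_0=\beta_{M+1}=0,\qquad \beta_{j-1}-2\beta_j+\beta_{j+1}=\delta_j .$$
Let $s_j=Y_{3j}-\beta_j$, so that $s_0=s_{M+1}=0$. The polytopes will be given by $u\ge0$ together with either $s\ge0$ or $s\le0$.

For $j=1,\dots,M$, the following holds identically in $Y$:
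$$u_{3j-2}+2u_{3j-1}+3u_{3j}+2u_{3j+1}+u_{3j+2}-(s_{j-1}-2s_j+s_{j+1})=\delta_j .\tag{3.1}$$
These relations are independent, since $u_{3j}$ occurs only in the $j$th. The $u_i$ form a basis of the linear forms in $Y$. Hence (3.1) spans all dependencies among the linear parts of the $n+M$ functions $u_i,s_j$.

Multiply (3.1) by $\mu_j$ and add, with $\mu_0=\mu_{M+1}=0$. The result is
$$\sum_f\gamma_f\,f=\mu\cdot\delta,\tag{3.2}$$
with the following coefficients.

| $f$ | $u_{3j}$ | $u_{3j+1}$ | $u_{3j+2}$ | $s_j$ |
|---|---|---|---|---|
| $\gamma_f$ | $3\mu_j$ | $2\mu_j+\mu_{j+1}$ | $\mu_j+2\mu_{j+1}$ | $2\mu_j-\mu_{j-1}-\mu_{j+1}$ |

The pair $u_{3j+1},u_{3j+2}$ is called *gap* $j$, for $0\le j\le M$.

Call $\mu\ne0$ a *circuit* if its support $\{f:\gamma_f\ne0\}$ is minimal under inclusion. Every set of the functions with dependent linear parts contains the support of a circuit. Two further facts will be used.

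(i) The vanishing coefficients of a circuit, viewed as linear forms in $\mu$, have rank $M-1$. Otherwise a second solution could be used to cancel one more coefficient. In particular at least $M-1$ coefficients vanish. Each form has Euclidean norm at most 3, so Hadamard's inequality allows $\mu$ to be scaled to integers with $|\mu_j|\le3^M$.

(ii) A circuit cannot have $\mu_j=\mu_{j+1}=0$ with non-zero entries on both sides. Setting all later entries to zero would give a strictly smaller support.

## III.2 Properties of the Degenerate Vertices

Consider the following $3m+2$ equations:
$$\begin{aligned}
\mu_{4e+1}+2\mu_{4e+2}&=0&&(0\le e\le m),\\
\mu_{4e+2}-\mu_{4e-2}&=0&&(1\le e\le m),\\
2\mu_{4e-1}+\mu_{4e}&=0&&(1\le e\le m),\\
\sum_e a_e\mu_{4e}-\Big(3\tau+\sum_e a_e\Big)\mu_2&=0 .
\end{aligned}\tag{3.3}$$
Their solutions with $\mu_2=2$ are the vectors
$$\mu=(-4,\,2;\ -z_1,\,2z_1,\,-4,\,2;\ \dots;\ -z_m,\,2z_m,\,-4,\,2)\tag{3.4}$$
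with $\sum_e a_e(z_e-1)=3\tau$.

For an edge set $I$, let $\mu^I$ be (3.4) with $z_e=4$ for $e\in I$ and $z_e=1$ otherwise. It solves (3.3) exactly when $I$ is a perfect matching.

Let $c^0,\dots,c^{3m+1}$ be the coefficient vectors of (3.3). Add one more vector,
$$c^{3m+2}=(1;\ 4,6,3,2;\ \dots;\ 4,6,3,2;\ 2),$$
with $m$ groups of four. It is orthogonal to every vector of the form (3.4). Define
$$C=\sum_p\|c^p\|_1,\qquad B=2\cdot3^MC,\qquad \delta^*=\sum_{p=0}^{3m+2}B^pc^p .$$
Then
$$\big\|B^{-(3m+2)}\delta^*-c^{3m+2}\big\|_\infty\le C/B=\tfrac12\,3^{-M}.\tag{3.5}$$
In particular the entries of $\delta^*$ are positive integers.

**Lemma 3.1** The circuits orthogonal to $\delta^*$ are exactly the non-zero multiples of the vectors $\mu^I$, where $I$ is a perfect matching.

**Proof:** Let $\mu$ be such a circuit, scaled as in (i). Each $\mu\cdot c^p$ is an integer of absolute value less than $B$. Reducing $\sum_pB^p(\mu\cdot c^p)=0$ modulo $B$ repeatedly shows that all of them vanish. So $\mu$ satisfies (3.3).

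Suppose $\mu_2=0$. Then $\mu_{4e+1}=\mu_{4e+2}=0$ for all $e$. By (ii), only one pair $\mu_{4e-1},\mu_{4e}$ can be non-zero. The last equation of (3.3) gives $\mu_{4e}=0$, and the third gives $\mu_{4e-1}=0$. This contradicts $\mu\ne0$.

Hence $\mu$ can be scaled to the form (3.4). By (ii) every $z_e\ne0$, so no coefficient of a $u_{3j}$ vanishes. The coefficients in gaps $0$ and $M$, and those of $s_1$ and $s_M$, are also non-zero. Exactly one coefficient vanishes in gap 1. The remaining coefficients fall into one group for each edge. With $z=z_e$, the group is as follows.

| Functions | Coefficients |
|---|---|
| gap $4e-2$ | $4-z,\quad 2-2z$ |
| gap $4e-1$ | $0,\quad 3z$ |
| gap $4e$ | $4z-4,\quad 2z-8$ |
| gap $4e+1$ | $-6,\quad 0$ |
| $s_{4e-2},\dots,s_{4e+1}$ | $z+8,\quad -4z-2,\quad 5z+4,\quad -2z-10$ |

Four of these vanish if $z\in\{1,4\}$. At most three vanish for any other $z\ne0$. By (i), at least $4m+1$ must vanish in all. So every $z_e$ is 1 or 4, and $\mu=\mu^I$ for a perfect matching $I$.

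Conversely, $\mu^I$ has one vanishing coefficient in each of the gaps $1,\dots,M-1$. These fix all the ratios $\mu_{j+1}/\mu_j$, so $\mu^I$ is a circuit. If $I$ is a perfect matching, $\mu^I$ is orthogonal to every $c^p$. QED

The support of $\mu^I$ thus has $n+1$ members, including all the $s_j$. Any $n$ of them have independent linear parts. The functions outside the support are one $u_i$ from each gap $j=1,\dots,M-1$. Call this function $x_j$.

**Lemma 3.2** Let $I$ be a perfect matching and let $\delta=\delta^*$.

(a) The functions in the support of $\mu^I$ vanish together at a single point $Y^I$. Every $x_j$ is positive there.

(b) The members of the support other than $u_n$ have determinant $\pm3\cdot4^m$ with respect to $Y$.

(c) The product $\Gamma$ of the non-zero coefficients $\gamma_f$ depends only on $m$ and $r$.

**Proof:** Any $n$ members of the support have a unique common zero. By (3.2) the remaining member vanishes there too.

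At this point (3.1) contains only the $x_j$. The variable $x_j$ occurs in relations $j$ and $j+1$. Its coefficients there are $(2,1)$ if $\mu_{j+1}=-2\mu_j$, and $(1,2)$ if $\mu_{j+1}=-\mu_j/2$. So the first $M-1$ relations determine the $x_j$ successively.

First take the right-hand side to be $c^{3m+2}$. Gap 1 has coefficients $(1,2)$, and $x_1=1$. The four gaps of edge $e$ give the following.

| $z_e$ | Coefficients | $x_{4e-2},\dots,x_{4e+1}$ |
|---|---|---|
| 4 | $(2,1),(2,1),(1,2),(1,2)$ | $1,\ \frac52,\ \frac12,\ 1$ |
| 1 | $(1,2),(2,1),(2,1),(1,2)$ | $2,\ 1,\ 1,\ 1$ |

All these values are at least $\frac12$. Changing each right-hand side by at most $\eta$ changes $x_j$ by at most $(2^j-1)\eta$. By (3.5), the values for $B^{-(3m+2)}\delta^*$, and hence for $\delta^*$, are positive. This proves (a).

The second difference matrix of order $p$ has determinant $\pm(p+1)$. So the change from $Y$ to $u$ has determinant $\pm N$. Next replace the coordinates $x_1,\dots,x_{M-1},u_n$ by $s_1,\dots,s_M$. By (3.1), the Jacobian matrix of this change, multiplied by the second difference matrix of order $M$, is bidiagonal. By the table, its diagonal has $2m$ entries equal to 2, and the rest equal 1. The determinant in (b) is therefore $\pm N4^m/(M+1)=\pm3\cdot4^m$.

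Finally, $\Gamma$ is a constant times one factor for each edge, and that factor depends only on $z_e$. Since $|I|=r$, (c) follows. QED

Note that $\Gamma$ can be computed from any set of $r$ edges.

## III.3 The Jump in the Volume

Let $t_0=3^{-M-1}$. For $|t|\le t_0$, let $\delta(t)$ be $\delta^*$ with $t$ added to its second entry. Its entries are still positive.

A circuit scaled as in (i) and not orthogonal to $\delta^*$ has $|\mu\cdot\delta^*|\ge1$. It is therefore not orthogonal to any $\delta(t)$. For a perfect matching, $\mu^I\cdot\delta(t)=2t$.

Call a point a *corner* if $n$ of the functions $u_i,s_j$ with independent linear parts vanish there. Choose an integer $R$ of polynomial length with
$$R>n3^n\max_{j,\ |t|\le t_0}|\beta_j(t)| .$$
By Cramer's rule and Hadamard's inequality, the function $g=R+Y_n$ is positive at every corner. Define
$$P^\pm(t)=\{Y:\ u\ge0,\ \pm s\ge0,\ g\ge0\},\qquad V^\pm(t)=\operatorname{vol}P^\pm(t).$$

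Convexity of $Y$ and $g\ge0$ place both polytopes in the cube $[-NR,0]^n$. In $P^+$ the condition $g\ge0$ is redundant. Indeed, (2.2) shows that $u\ge0$ and $s_1\ge0$ already bound the set, and the vertices of $\{u\ge0,\ s\ge0\}$ are corners.

**Lemma 3.3** Put $\kappa=2^{n+1}/(3\cdot4^m\,n!\,\Gamma)$. For each sign there is a polynomial $\pi^\pm$ of degree at most $n$ such that
$$V^\pm(t)=\pi^\pm(t)+\kappa X\max(t,0)^n,\qquad |t|<t_0 .$$

**Proof:** Fix the sign, and call $u_i$, $\pm s_j$ and $g$ the constraints. Replacing each $s_j$ by $-s_j$ negates $M$ coefficients in (3.2). As $M$ is even, this leaves $\Gamma$ unchanged.

*Vanishing constraints.* Suppose the constraints other than $g$ which vanish at $(Y,t)$ have dependent linear parts. They contain the support of a circuit $\mu$, and (3.2) gives $\mu\cdot\delta(t)=0$. By Lemma 3.1, $t=0$ and $Y=Y^I$ for a perfect matching $I$. This point is a corner, so with Lemma 3.2(a) all constraints outside the support are positive there. Consequently different matchings give different points.

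At any other $(Y,t)$ the vanishing constraints have independent linear parts, even if $g$ is among them. To see this, extend the others by some of the $u_i$ to $n$ independent functions. Their common zero is a corner, where $g>0$. So $g$ is not constant on the zero set of the others.

*Behavior for $t\ne0$.* The common zero of $n$ independent constraints moves affinely with $t$. No further constraint vanishes there when $t\ne0$. The vertices of $P^\pm(t)$ and their incidences with the constraints are therefore the same throughout $(-t_0,0)$, and the same throughout $(0,t_0)$. A fixed triangulation shows that $V^\pm$ is a polynomial of degree at most $n$ on each interval. It remains to show that $V^\pm(t)-\kappa X\max(t,0)^n$ is infinitely differentiable near 0.

*Behavior near $t=0$.* Cover the cube by finitely many open balls with distinct centers. Take them so small that each constraint not vanishing at the center for $t=0$ keeps its strict sign on the ball for small $t$. Take smooth functions $\psi$, one compactly supported in each ball, with sum 1 near the cube. A ball containing $Y^I$ must be centered at $Y^I$, and so its $\psi$ equals 1 near $Y^I$.

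The contribution of a ball to $V^\pm(t)$ is either zero or
$$\int\psi(Y)\prod_f[f(Y,t)\ge0]\,dY,\tag{3.6}$$
where $f$ runs over the constraints vanishing at its center. Any integral of this form with independent linear parts is smooth in $t$, because a translation $Y\mapsto Y+t\xi$ removes $t$ from the indicators. Only the centers $Y^I$ remain.

For such a center, let $\Sigma_I(t)$ be the set where $\gamma_ff\ge0$ for every $f$ in the support. When $\gamma_f<0$, the indicator $[\gamma_ff\ge0]$ equals $1-[f\ge0]$ almost everywhere. Expanding the product gives
$$[Y\in\Sigma_I(t)]=\operatorname{sgn}(\Gamma)\prod_f[f\ge0]+(\text{signed products over proper subsets of the support}).$$
Proper subsets are independent. So (3.6) differs by a smooth function from $\operatorname{sgn}(\Gamma)\int_{\Sigma_I(t)}\psi$.

Since $\sum_f\gamma_ff=2t$, the set $\Sigma_I(t)$ is empty for $t<0$. For $t>0$ it is a simplex which shrinks to $Y^I$ as $t\to0$, so $\psi=1$ on it for small $t$. The coefficient of $u_n$ is $\mu_M=2$. By Lemma 3.2 the simplex has volume
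$$\frac{(2t)^n}{n!\cdot3\cdot4^m\cdot|\Gamma|/2}=|\kappa|\,t^n .$$
Summing over the $X$ matchings completes the proof. QED

## III.4 General Demand and Monotone Non-Increasing Demand

**Theorem 3.1** With data in binary, each of the following is #P-complete under polynomial-time Turing reductions:

(a) C1, even with $k=1$ and $v_0=w_0=y_N=0$;

(b) counting the partitions which dominate a given partition;

(c) C2.

**Proof:** The objects counted have polynomial length and can be checked in polynomial time, so all three problems are in #P.

Put $h=t_0/N$. An $(n+1)$st difference annihilates $\pi^\pm$, so Lemma 3.3 gives
$$\sum_{l=0}^{n+1}(-1)^l\binom{n+1}{l}V^\pm\big((1-l)h\big)=\kappa h^nX .\tag{3.7}$$
As $X$ is an integer, it is enough to know these $n+2$ volumes, for either sign, with error less than $|\kappa|h^n2^{-n-2}$.

For a convex polytope in a cube of side $L$, the number of integer points differs from the volume by at most $n(L+1)^{n-1}$. This follows by replacing sums with integrals one coordinate at a time, since the length of an interval and its number of integers differ by at most 1. Hence, for a positive integer $K$,
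$$\Big|K^{-n}\,\big|KP^\pm(t)\cap\mathbb Z^n\big|-V^\pm(t)\Big|\le n(2NR)^{n-1}/K .$$
Choose $K$ large enough for the required accuracy, and such that every $K\beta_j(t)$ used in (3.7) is a multiple of 3. Such a $K$ has polynomial length. It remains to express the integer point counts as instances of (a), (b) and (c).

For (a), put $b_{3j}=K\beta_j(t)$ for $0\le j\le M+1$, and put $b_i=-KNR$ at the other indices. The latter bounds are redundant, as is the bound on $g$. So $S(b)$ is the set of integer points of $KP^+(t)$. Set
$$D_i=b_i+2KNR\,i .$$
Then $D_0=0$, and the demands $d_i=D_i-D_{i-1}$ are non-negative integers. By Lemma 1.1, adding $2KNR\,i$ to $Y_i$ maps $S(b)$ one-to-one onto the schedules of this instance of C1.

For (b), let $b$ instead be the linear interpolation of the values $b_{3j}=K\beta_j(t)$. It is an integer sequence, and it is convex because $\delta(t)>0$. A convex $Y$ lies on or below $b$ at the multiples of 3 exactly when it does so everywhere. Put
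$$\lambda_i=KR-(b_i-b_{i-1}),\qquad \nu_i=KR-(Y_i-Y_{i-1}),\qquad i=1,\dots,N .$$
Then $\lambda$ is non-increasing and positive, and $\nu$ has the same sum. The condition $u\ge0$ says that $\nu$ is non-increasing. The condition $KR+Y_n\ge0$ says that $\nu_N\ge0$. The condition $Y\le b$ says that $\nu$ dominates $\lambda$. Every partition dominating $\lambda$ has at most $N$ parts. These partitions therefore correspond one-to-one to the integer points of $KP^-(t)$.

For (c), take the $N+1$ demands $(\sum_i\lambda_i,\ \lambda_1,\dots,\lambda_N)$. The first period carries no overcapacity forward, and $W_2\le W_1$ is automatic. The capacities in the later periods are exactly the partitions dominating $\lambda$. QED

# Chapter IV

This chapter shows that the hardness of C1 concerns only the exact value, and then draws conclusions.

## IV.1 Approximate Counting for General Demand

**Theorem 4.1** For every instance of C1 and every rational $0<\varepsilon\le1$, the number of schedules can be approximated within a factor $1+\varepsilon$, deterministically, in time polynomial in the input length and $1/\varepsilon$.

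**Proof:** Take $b$ and $T$ from Lemma 1.1. Let $\Theta$ be the $n\times n$ matrix with
$$\Theta_{ip}=\min(i,p)\big(N-\max(i,p)\big).$$
Its entries lie between 1 and $N^2/4$. By (2.2), $(\Theta u)_i=iT-NY_i$.

For a rational vector $c$, let
$$Q(c)=\{u\in\mathbb R^n:\ u\ge0,\ \Theta u\le c\}.$$
Let $Z(c)$ be the number of its integer points with $\sum_ppu_p\equiv-T\pmod N$. By Lemma 2.2, the required count is $Z(c)$ for $c_i=iT-Nb_i$.

Write $c_{\min}$ for the least entry of $c$. If $c_{\min}<0$, then $Z(c)=0$. Otherwise every point of $Q(c)$ has $\sum_pu_p\le c_{\min}$, and hence
$$0\le iT-NY_i\le N^2c_{\min}.$$
Each $Y_i$ then has at most $Nc_{\min}+1$ possible values. Dynamic programming on the pairs $(Y_{i-1},Y_i)$ computes $Z(c)$ exactly in time polynomial in $c_{\min}$ and the input length.

Put $U=\lceil8N^4/\varepsilon\rceil$. If $c_{\min}\le U$, use this exact method. Suppose that $c_{\min}\ge U$.

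Tile the non-negative orthant by half-open boxes of side $N$ in the coordinate $u_1$ and side 1 in the others. Since $u_1$ has coefficient 1 in the congruence, each box contains exactly one integer solution of it. Within a box, each $(\Theta u)_i$ varies by at most $N^3$.

Put $\eta=N^3/U$, so that $N^3\le\eta c_i$ for all $i$. The union of the boxes whose solutions lie in $Q(c)$ contains $(1-\eta)Q(c)$ and is contained in $(1+\eta)Q(c)$. Thus
$$(1-\eta)^n\operatorname{vol}Q(c)\le N\,Z(c)\le(1+\eta)^n\operatorname{vol}Q(c).\tag{4.1}$$

Now let $\rho=c_{\min}/U$. The vector $c/\rho$ has least entry $U$. So (4.1) applies to it, and $Z(c/\rho)$ can be computed exactly. Since $Q(c)=\rho\,Q(c/\rho)$, the number $\rho^nZ(c/\rho)$ approximates $Z(c)$ within the factor
$$\Big(\frac{1+\eta}{1-\eta}\Big)^n\le e^{3n\eta}\le e^{3\varepsilon/8}\le1+\varepsilon .$$
QED

## IV.2 Conclusions

Table IV-1 summarizes the results. They assume binary data, a variable horizon and a prescribed final overcapacity.

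**Table IV-1**

| Demand | Capacity after period 1 | Exact count | Further result |
|---|---|---|---|
| Non-decreasing | Only added | $O(N^7)$ operations | Restart at any position in polynomial time |
| General | Only added | #P-complete | Deterministic fully polynomial approximation |
| Non-increasing | Only scrapped | #P-complete | |

Rising and falling demand differ for a geometric reason. With rising demand, the cumulative capacity curve lies inside the convex region above the cumulative demand curve, and Lemma 2.1 removes half of the inequalities. With falling demand, it is circumscribed about the convex region below that curve. Its sides can then rock about their points of contact, passing information along the whole horizon.

The same asymmetry appears in the dominance order, through Corollary 2.1.1 and Theorem 3.1(b). Conjugation reverses that order, but it turns a largest part $\lambda_1$ into $\lambda_1$ parts and so can lengthen the input exponentially.

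These results concern the size of the search space. They do not predict when a cost test will end a particular run. No computational experiments are reported.

## IV.3 Extensions

Three questions are left open. Theorem 4.1 does not cover C2, whose polytope can be thin in some directions and wide in others. The hard instances of C1 have many falls in demand, and exact counting may remain polynomial when their number is fixed. Finally, Barchi's algorithm can list all alternative optimal schedules. It would be useful to count these directly when demand is non-decreasing.

# Bibliography

Arthur, J. (1981), "The Trace Formula in Invariant Form," *Annals of Mathematics*, vol. 114, pp. 1-74

Barchi, R. H. (1972), "An Integer Programming Approach to Capacity Expansion and Production Planning," Ph.D. Dissertation, The Johns Hopkins University, Baltimore

Barchi, R. H., F. T. Sparrow and R. R. Vemuganti (1975), "Production, Inventory and Capacity Expansion Scheduling with Integer Variables," *Management Science*, vol. 21, no. 7

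Barvinok, A. I. (1994), "A Polynomial Time Algorithm for Counting Integral Points in Polyhedra When the Dimension Is Fixed," *Mathematics of Operations Research*, vol. 19, pp. 769-779

Boysal, A. and M. Vergne (2009), "Paradan's Wall Crossing Formula for Partition Functions and Khovanskii-Pukhlikov Differential Operator," *Annales de l'Institut Fourier*, vol. 59

Briański, M., A. Lassota, K. Pekárková, M. Pilipczuk and J. Reuter (2025), "On Integer Programs That Look Like Paths," arXiv:2510.22430

Burrull, G., T. Gui and H. Hu (2023), "Strongly Dominant Weight Polytopes Are Cubes," arXiv:2311.16022

Castillo, F., D. de la Fuente, N. Libedinsky and D. Plaza (2025), "Paper BOAT," arXiv:2504.04489

Claesson, A., M. Dukes, A. F. Franklín and S. Ö. Stefánsson (2022), "Counting Tournament Score Sequences," arXiv:2209.03925

Dahl, G. and F. Zhang (2013), "Integral Majorization Polytopes," *Discrete Mathematics, Algorithms and Applications*, vol. 5, no. 3

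Dyer, M. E. (2003), "Approximate Counting by Dynamic Programming," *Proceedings of the 35th ACM Symposium on Theory of Computing*, pp. 693-699

Dyer, M. E. and A. M. Frieze (1988), "On the Complexity of Computing the Volume of a Polyhedron," *SIAM Journal on Computing*, vol. 17, pp. 967-974

Kannan, R. and S. Vempala (1997), "Sampling Lattice Points," *Proceedings of the 29th ACM Symposium on Theory of Computing*, pp. 696-700

Kolesnik, B. (2022), "The Asymptotic Number of Score Sequences," arXiv:2209.13563

Laumon, G. and M. Rapoport (1996), "The Langlands Lemma and the Betti Numbers of Stacks of G-Bundles on a Curve," *International Journal of Mathematics*, vol. 7, pp. 29-45

Narayanan, H. (2005), "The Computation of Kostka Numbers and Littlewood-Richardson Coefficients Is #P-Complete," arXiv:math/0501176

Valiant, L. G. (1979), "The Complexity of Computing the Permanent," *Theoretical Computer Science*, vol. 8, pp. 189-201
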